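# Jordan Blocks Can Hold Tokens Apart: A Sharp Threshold for Consensus at a Repeated Top Eigenvalue in Causal Self-Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** In causal self-attention, a repeated positive top eigenvalue of the value matrix is expected to force a single cluster, because a trapped token can escape along the extra eigenvectors. Yi (2026) proved this in several regimes, with an exponential rate, when the eigenvalue is semisimple. We determine how far the principle extends when it is not. Let $k\ge2$ and $\ell\le k$ be the sizes of the two largest Jordan blocks of the top eigenvalue. Under a nonresonance condition that every real spectrum satisfies, consensus is almost sure for all score matrices and all sequence lengths if and only if $k-\ell\le1$. For $k-\ell\ge2$ we find the exact threshold in the scores. Above it, an open set of initializations leaves a token off the top eigenspace, even if that eigenspace has codimension two and the queries and keys are the identity. For $k-\ell=1$, a frozen prefix can trap a token forever, while the true prefix releases it almost surely. The waiting time then has a power-law tail, and every exponent in $(0,1)$ occurs for two tokens in dimension three.

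## 1 Introduction

A deep stack of attention layers can be modelled as a system of interacting particles on a sphere, and these particles tend to cluster (Geshkovski et al., 2023, 2025). Under a causal mask, the first token follows the normalized linear flow of the value matrix $V$ and converges to a top eigenvector $\xi$. Karagodin, Polyanskiy and Rigollet (2024) proved that for $V=I$ all later tokens join it almost surely. They predicted the same for a repeated positive top eigenvalue with Jordan blocks of size one.

Yi (2026) explained why multiplicity matters. With a simple top eigenvalue, the scores can trap a token away from $\pm\xi$. A second top eigenvector gives the token a way out. In the semisimple setting of that paper, every non-consensus equilibrium is unstable, and a prefix frozen at $\xi$ captures the next token at an exponential rate. Consensus is almost sure when the sequence is short or the top eigenspace is a hyperplane. We ask how far this can be pushed: *does a second top eigenvector always force consensus, and is that consensus fast?*

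Both answers are negative. The boundary is set by the *Jordan gap* $k-\ell$, where $k\ge2$ and $\ell$ are the sizes of the two largest Jordan blocks of the top eigenvalue $\lambda$.

**A gap of two or more: tokens can stay apart.**

- **Traps with many top eigenvectors** (Theorem 4.1). If an explicit number $\Theta(A,V)$ exceeds $\lambda$, an open set of initializations sends the second token to a point outside the top eigenspace. For every such $V$ this happens with identity queries and keys at low temperature. For some $V$ it happens with uniform attention.
- **An exact threshold** (Theorem 5.1). If $\Theta(A,V)<\lambda$, consensus is almost sure for every number of tokens.

**A gap of at most one: consensus survives, but it can be slow.**

- **Consensus for all scores and lengths** (Theorem 5.1). At gap one this holds even though a frozen prefix can trap an open set of tokens (Example 6.1).
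- **Arbitrarily heavy tails** (Theorem 6.3). For $V=\lambda I_3+\nu e_1e_2^\top$, the smallest tail exponent of the two-token consensus time, over all scores and first tokens, is exactly $\lambda/(\lambda+\nu)$. In particular the expected time can be infinite.

The consensus statements assume the nonresonance condition (R) below. The traps and the tail bounds do not.

The threshold comes from the divergence of $\int dt/t$. The first token approaches $\xi$ only polynomially, and its last Jordan coordinate has size $t^{1-k}$. A token that resists this pull forever must have a lift $X$ with $\int^\infty t^{1-k}\|X\|\,dt<\infty$. The second block typically forces $\|X\|\gtrsim t^{\ell-1}$. These two requirements are compatible only if $k-\ell\ge2$.

**Relation to earlier results.** Our examples contradict neither the theorems of Yi nor Conjecture 2 of Karagodin et al., since both exclude nontrivial Jordan blocks at $\lambda$. The closest earlier example is the planar shear of Wu et al. (2024), which is the case $(k,\ell)=(2,0)$ in a discrete model. We know of no earlier almost-sure consensus theorem for a defective top eigenvalue.

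**Organization.** Section 2 sets up the model, and Section 3 describes the tokens that avoid capture. Section 4 builds the traps, Section 5 proves consensus, and Section 6 treats the waiting time. Section 7 discusses scope and related work. One lemma is proved in the appendix.

## 2 Setting and three tools

Tokens $x_1,\dots,x_n\in\mathbb S^{d-1}$, with $n\ge2$, evolve by

$$\dot x_i=\mathbf P_{x_i}\sum_{j\le i}p_{ij}Vx_j,\qquad p_{ij}=\frac{e^{x_i^\top Ax_j}}{\sum_{j'\le i}e^{x_i^\top Ax_{j'}}},\tag{CSA}$$

where $\mathbf P_x=I-xx^\top$ and $A=\beta Q^\top K$ is the score matrix. Every weight is at least $q_0=e^{-2\|A\|}/n$. When a token $i\ge2$ is fixed, we write $x=x_i$, $q=p_{ii}$ and $p=1-q$. Then $p,q\in[q_0,1-q_0]$.

Throughout we assume:

**(J)** $V$ has an eigenvalue $\lambda>0$ whose largest Jordan block has size $k\ge2$, and all other eigenvalues have real part less than $\lambda$.

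Let $\ell$ be the size of the second largest block of $\lambda$, with $\ell=0$ if there is only one block. Where stated, we also assume:

**(R)** Eigenvalues of $V$ with the same real part have imaginary parts that are integer multiples of a common number.

**Coordinates.** Put $M=V-\lambda I$. Write $\mathbb R^d=G\oplus H$, where $G$ is the generalized eigenspace of $\lambda$ and $H$ is its invariant complement. Let $N=M|_G$.

Call $x_1(0)$ *regular* if its $G$-component $g$ satisfies $N^{k-1}g\ne0$. This holds outside a proper subspace, and we always assume it. Set

$$f_r=N^{k-1-r}g\quad(0\le r<k),\qquad \xi=f_0/\|f_0\|,\qquad \Pi=\operatorname{span}(f_0,f_1).$$

Choose a linear functional $\psi$ on $G$ with $\psi(f_0)\neq0$, and let $W=\bigcap_{r<k}\ker(\psi N^r)$. This is an $N$-invariant complement of $\operatorname{span}(f_0,\dots,f_{k-1})$ in $G$, and the same $W$ works for all nearby $g$. The largest block of $N|_W$ has size $\ell$. Every vector decomposes uniquely as

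$$X=\sum_{r<k}u_rf_r+w+y,\qquad w\in W,\quad y\in H.$$

We regard $u_r,w,y$ as linear maps and set $u_k=0$.

**The frozen system.** Restricting (CSA) to the invariant set $x_1=\dots=x_{i-1}=\xi$ gives

$$\dot x=\mathbf P_x(qMx+p\lambda\xi),\qquad \frac qp=\frac{e^{x^\top A(x-\xi)}}{i-1}.\tag{1}$$

Define

$$\Theta=\max_{x\in\Pi,\ \|x\|=1}\ -\langle\xi,Mx\rangle\,e^{x^\top A(x-\xi)}.\tag{2}$$

If $k-\ell\ge2$, then $\Pi=\operatorname{im}N^{k-2}$ and $\xi$ spans $\operatorname{im}N^{k-1}$. The sign of $\xi$ does not affect (2), so in this case $\Theta=\Theta(A,V)$ is independent of $x_1(0)$.

**Lifts.** A *lift* of token $i$ is a solution of

$$\dot X=qMX+F,\qquad F=\|X\|\sum_{j<i}p_{ij}Vx_j,$$

with $x_i=X/\|X\|$. Normalizing this equation gives (CSA), since the omitted term $q\lambda X$ is radial. A lift is unique up to a positive factor, and $\log\|X\|$ has bounded derivative.

Let $c_r=(k-1)!/(k-1-r)!$. Call token $j$ *aligned* if $x_j\to\xi$, if $w(x_j)$ and $y(x_j)$ decay exponentially, and if

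$$t^r\,u_r(x_j)/u_0(x_j)\to c_r\qquad(0\le r<k).$$

**Lemma 2.1 (An aligned prefix).** *Token 1 is aligned. If tokens $1,\dots,i-1$ are aligned, there are $\delta>0$ and $T_0\ge1$ such that, for $t\ge T_0$, every lift of token $i$ satisfies*

$$\dot u_r=qu_{r+1}+\kappa a_r,\qquad \dot w=qNw+w(F),\qquad \dot y=qMy+y(F),\tag{3}$$

*where $a_0=1$, all $a_r$ are positive, and*

$$\kappa\asymp\|X\|,\qquad a_r=c_rt^{-r}(1+o(1)),\qquad \|w(F)\|+\|y(F)\|\lesssim e^{-\delta t}\|X\|.$$

*Moreover, for $t\ge T\ge T_0$,*

$$\|y(t)\|\lesssim e^{-\delta(t-T)}\|y(T)\|+e^{-\delta t}\int_T^t\|X\|.\tag{4}$$

*These estimates are uniform in the position of token $i$. For $i=2$ they are also locally uniform in $x_1(0)$, and $w(F)=0$.*

*Proof.* The first token is the normalization of

$$e^{tM}x_1(0)=\sum_r\frac{t^{k-1-r}}{(k-1-r)!}f_r+(\text{an exponentially small vector in }H),$$

so it is aligned. For any aligned token we have $u_0(Vx_j)\to\lambda/\|f_0\|$ and

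$$u_r(Vx_j)=\lambda u_r(x_j)+u_{r+1}(x_j)=u_0(Vx_j)\,c_rt^{-r}(1+o(1)).$$

The vector $F/\|X\|$ is a positive combination of the $Vx_j$ with total weight in $[q_0,1]$. Take $\kappa=u_0(F)$ and $a_r=u_r(F)/\kappa$. Finally, the spectrum of $M|_H$ lies in the open left half-plane and $q\ge q_0$. So (4) follows by variation of constants, after decreasing $\delta$. ∎

**Lemma 2.2 (Capture).** *If the prefix is aligned and $u_{k-1}(t_0)\ge0$ for some $t_0\ge T_0$, then token $i$ is aligned.*

*Proof.* The coordinate $u_{k-1}$ is strictly increasing. Descending in $r$, (3) shows that $u_r\to+\infty$ for $r\le k-2$. So from some time $t_1$ on, all $u_r$ are positive and

$$\dot u_0\ge\kappa\gtrsim\|X\|\gtrsim u_0.$$

The ratios $\rho_r=u_r/u_0$ satisfy

$$\dot\rho_r=q\rho_{r+1}-q\rho_1\rho_r+\frac{\kappa}{u_0}(a_r-\rho_r).$$

The coefficient $\kappa/u_0$ is bounded below by a positive constant. Dropping the negative middle term and descending in $r$ gives $\rho_r=O(t^{-r})$. Therefore

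$$\frac{d}{dt}(t^r\rho_r)=O(1/t)+\frac\kappa{u_0}\big(c_r+o(1)-t^r\rho_r\big),$$

and $t^r\rho_r\to c_r$. Since $\|e^{sM}\|\lesssim(1+s)^{k-1}$ for $s\ge0$, we also have

$$\|w+y\|(t)\lesssim t^{k-1}\Big(1+\int_{t_1}^te^{-\delta t'}\dot u_0\,dt'\Big)\lesssim t^{k-1}\big(1+u_0(t/2)+e^{-\delta t/2}u_0(t)\big).$$

This is exponentially small compared with $u_0(t)$. ∎

**Lemma 2.3 (Monotone coordinates).** *Assume the prefix is aligned. For $T\ge T_0$ put*

$$s(t)=\frac T2+\int_T^tq,\qquad U_r=\sum_{j\ge r}\frac{(-s)^{j-r}}{(j-r)!}u_j,\qquad\text{so that}\qquad u_r=\sum_{j\ge r}\frac{s^{j-r}}{(j-r)!}U_j.$$

*If $T_0$ is large enough, then for $t\ge T$, with constants independent of $T$,*

$$s\asymp t,\qquad \dot U_r\asymp t^{-r}\|X\|\qquad(0\le r<k).\tag{5}$$

*Also $U_{k-1}=u_{k-1}$, and for every real $\sigma$,*

$$\sigma u_0-su_1=\sum_r(\sigma-r)U_r\frac{s^r}{r!}.\tag{6}$$

*Proof.* We have $s/t\in[q_0,1-q_0]$. The terms containing $q$ cancel in $\dot U_r$. Since $c_{r+j}/j!=c_r\binom{k-1-r}{j}$, what remains is

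$$\dot U_r=\kappa\sum_j\frac{(-s)^j}{j!}a_{r+j}=\kappa\,c_rt^{-r}\big((1-s/t)^{k-1-r}+o(1)\big).$$

This gives (5). Identity (6) follows from the formulas for $u_0$ and $u_1$. ∎

## 3 Two ways to avoid capture

Assume the prefix is aligned. Call token $i$ *held* if $u_{k-1}<0$ for all $t\ge T_0$. By Lemma 2.2, a token that is not held is aligned. A held token is *slow* if $\int^\infty\|X\|=\infty$, and *fast* otherwise.

**Proposition 3.1 (Held tokens).** *Let token $i$ be held.*

1. *For $T\ge T_0$, with a constant that depends only on the prefix,*
$$\int_T^\infty t^{1-k}\|X\|\,dt\lesssim\|X(T)\|.\tag{7}$$
*The limit $w_\infty=\lim e^{-sN}w$ exists, and $N^{k-2}w_\infty=0$.*
2. *A slow token converges to an equilibrium of (1) in $\Pi\setminus\{\pm\xi\}$. If a slow token exists, then $\Theta\ge(i-1)\lambda$.*
3. *A fast token eventually satisfies $-u_0\asymp\|X\|$, and its components $u_1,\dots,u_{k-1},w$ are $o(\|X\|)$.*

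*Proof.* *Part 1.* Integrating (5) with $r=k-1$ gives (7). Let $r_0$ be the largest integer $r\ge0$ with $\int^\infty t^{-r}\|X\|=\infty$, and put $r_0=-1$ for a fast token. Then $r_0\le k-2$.

The derivative of $e^{-sN}w$ is $O(t^{k-1}e^{-\delta t}\|X\|)$. By (7), the limit $w_\infty$ exists and

$$w=e^{sN}w_\infty+O(e^{-\delta t/2}\|X\|).$$

Suppose $w_\infty\ne0$, and let $j$ be maximal with $N^jw_\infty\neq0$. Then $\|X\|\gtrsim\|e^{sN}w_\infty\|\asymp t^j$, so $\int^\infty t^{-j-1}\|X\|=\infty$. Hence

$$j\le r_0-1\le k-3.\tag{8}$$

*The signs of the $U_r$.* By (5), $U_r\to+\infty$ for $r\le r_0$, and $U_r$ converges for $r>r_0$. We claim that these finite limits vanish. Otherwise, let $r_1>r_0$ be the largest index with a nonzero limit. For $r>r_1$,

$$t^r|U_r|\lesssim t^{r_1}\int_t^\infty t'^{-r_1}\|X\|\,dt'=o(t^{r_1}).$$

For $r<r_1$, dominated convergence gives

$$t^r|U_r|\lesssim t^r+t^{r_1}\int_T^t(t'/t)^{r_1-r}\,t'^{-r_1}\|X\|\,dt'=o(t^{r_1}).$$

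Thus $\|X\|\gtrsim|u_0|\asymp t^{r_1}$, which contradicts $r_1>r_0$.

So eventually $U_r>0$ for $r\le r_0$ and $U_r<0$ for $r>r_0$. With $\sigma=r_0+\frac12$, every term on the right of (6) is then positive. Consequently

$$\sum_rt^r|U_r|\lesssim t\|X\|,\qquad\text{and so}\qquad |u_r|\lesssim t^{1-r}\|X\|.\tag{9}$$

*Part 2.* Here $r_0\ge0$. Since $U_{r_0}\to\infty$, (9) gives $\|X\|/t^{r_0-1}\to\infty$. By (8), $w=o(\|X\|)$. Since $\log\|X\|$ is Lipschitz, (7) also gives an upper bound, and

$$t^{-1}\lesssim\|X\|\lesssim t^{k-1}.\tag{10}$$

Now (4) gives $y=o(\|X\|)$, and (9) gives $u_r=o(\|X\|)$ for $r\ge2$. So $x$ approaches the unit circle of $\Pi$.

Let $e\in\Pi$ be the unit vector orthogonal to $\xi$ with $Me=\nu\xi$ and $\nu>0$. The angle $\theta$ of the projection of $x$ in the basis $(\xi,e)$ satisfies

$$\dot\theta=f(\theta)+o(1),\qquad f(\theta)=-\sin\theta\,(p\lambda+q\nu\sin\theta),$$

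where $p,q$ are the weights in (1). The function $f$ is periodic and analytic, and it takes both signs. Any level with $f\neq0$, together with all its $2\pi$-translates, is eventually crossed in one direction only. Hence $\theta$ is bounded and converges, necessarily to a zero of $f$.

The limit $x^*$ is not $\pm\xi$. Otherwise (3) would give $\frac d{dt}\log|u_0|\to\pm p\lambda$, contradicting (10). The vector $qMx^*+p\lambda\xi$ is parallel to both $\xi$ and $x^*$, so it vanishes. By (1) and (2), $\Theta\ge(i-1)\lambda$.

*Part 3.* Here $w_\infty=0$ by (8), so $w=o(\|X\|)$. Put $I(t)=\int_t^\infty\|X\|$. All $U_r$ are negative, with $|U_0|\asymp I$ and $|U_r|\lesssim t^{-r}I$. Hence $-u_0\asymp I$ and $|u_r|\lesssim t^{-r}I$. Finally, $I\gtrsim\|X\|\gtrsim|u_0|$ because $\log\|X\|$ is Lipschitz. ∎

## 4 A gap of two can hold a token apart

**Theorem 4.1 (Traps off the top eigenspace).** *Suppose $k-\ell\ge2$ and $\Theta(A,V)>\lambda$. For every $n\ge2$ there is a nonempty open set of initializations for which $x_1\to\xi$, while $x_2$ converges to a point outside $\ker(V-\lambda I)$.*

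The proof uses a trapping region that moves with the coordinates $U_r$.

**Lemma 4.2 (Trapping region).** *Let $i=2$. Suppose that $\Theta>\lambda$ for some regular first token, and let $x^\flat$ be a maximizer in (2). It is a positive multiple of $bf_0-f_1$ for some $b\in\mathbb R$.*

*There are a neighbourhood $\mathcal O$ of this first token and numbers $\eta>0$, $T\ge T_0$ with the following property. Suppose that $x_1(0)\in\mathcal O$ and that a lift of token 2 satisfies*

$$1<U_r(T)<2\quad(r\le k-2),\qquad -2<U_{k-1}(T)<-1,\qquad\|y(T)\|<\eta/T.\tag{11}$$

*Then, from time $T$ on and for as long as $\|w(t)\|\le\eta t^{k-3}$,*

$$u_0+bu_1<0,\qquad u_{k-1}<0,\qquad -u_1\gtrsim t^{k-3}.$$

*Proof.* Let $t\to\infty$ and $x\to x^\flat$, and let $x_1(0)$ tend to the given first token. By (3),

$$\frac1{\|X\|}\frac d{dt}(u_0+bu_1)\to\frac{q\langle\xi,Mx^\flat\rangle+p\lambda}{\|f_0\|}<0.\tag{12}$$

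Below, the implicit constants do not depend on $T$ or $\eta$. For large $T$, the term $U_{k-1}s^{k-1}/(k-1)!$ dominates $u_0+bu_1$ at time $T$, so this quantity starts out negative.

Consider an interval $[T,t]$ on which $u_0+bu_1\le0$. By (5), $U_r>1$ there for $r\le k-2$. Identity (6) with $\sigma=k-1$ gives

$$-\big(s+(k-1)b\big)u_1\ \ge\ (k-1)u_0-su_1\ =\ \sum_{r\le k-2}(k-1-r)U_r\frac{s^r}{r!}.$$

Thus $u_1<0$, which forces $U_{k-1}<0$. Moreover

$$t|u_1|\gtrsim\sum_{r\le k-2}t^rU_r\ge t^{k-2}.\tag{13}$$

It remains to exclude a first time $t$ at which $u_0+bu_1=0$. At such a time $|u_0|=|b||u_1|$. The formula for $u_0$ and (13) then give $t^{k-1}|U_{k-1}|\lesssim t|u_1|$ as well. Hence $|u_r|\lesssim t^{1-r}|u_1|$.

By (13), $\|w\|\lesssim\eta|u_1|$. Since $U_{k-1}$ has increased by less than $2$, (5) gives $\int_T^t\|X\|\lesssim t^{k-1}$. Then (4) and (13) give

$$\|y\|\lesssim\frac{\eta+t^ke^{-\delta t}}t\lesssim(\eta+1/T)\,|u_1|.$$

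Altogether,

$$X/|u_1|=bf_0-f_1+O(\eta+1/T).$$

If $\eta$ and $\mathcal O$ are small and $T$ is large, (12) shows that $u_0+bu_1$ has negative derivative at time $t$. This is impossible at its first zero. ∎

*Proof of Theorem 4.1.* For the second token, $w(t)=e^{(s(t)-s(T))N}w(T)$. Therefore

$$\|w(t)\|\lesssim t^{\ell-1}\|w(T)\|\le t^{k-3}\|w(T)\|.$$

If (11) holds and $w(T)$ is small enough, Lemma 4.2 applies for all $t\ge T$. These conditions define a nonempty open set of pairs $(x_1(0),x_2(T))$, and hence of initializations. Later tokens play no role.

The second token is held, and it is slow because $\|X\|\gtrsim1/t$. By Proposition 3.1 it converges to a unit vector in $\Pi\setminus\{\pm\xi\}$, and $M$ does not vanish on such a vector. ∎

**Example 4.3 (Identity queries and keys).** Let $d\ge4$ and

$$V=I+\nu(e_1e_2^\top+e_2e_3^\top),\qquad \nu>0.$$

Then $(k,\ell)=(3,1)$, and the top eigenspace has dimension $d-2$. For $A=\beta I$, testing (2) at $x\perp\xi$ gives $\Theta\ge\nu e^\beta$. So almost-sure consensus fails as soon as $\nu e^\beta>1$. This includes uniform attention with $\nu=2$. It also includes value matrices arbitrarily close to the identity, with $Q=K=I$ and $\beta$ large.

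## 5 A gap of at most one forces consensus

**Theorem 5.1 (Almost-sure consensus).** *Assume (R). Suppose that either*

1. *$k-\ell\le1$ and $A$ is arbitrary, or*
2. *$k-\ell\ge2$ and $\Theta(A,V)<\lambda$.*

*Then for every $n$ and almost every initialization, all tokens converge to $\xi$.*

**Corollary 5.2 (The Jordan gap law).** *Under (J) and (R), consensus is almost sure for every $A$ and every $n$ if and only if $k-\ell\le1$. Otherwise it fails already for $n=2$, $Q=K=I$ and all large $\beta$.*

The corollary follows from Theorems 4.1 and 5.1, since $\Theta(\beta I,V)\ge e^\beta\|M|_\Pi\|$.

Call an equilibrium *unstable* if its Jacobian has an eigenvalue with positive real part. Call a periodic orbit *unstable* if it has a multiplier of modulus greater than one. The next lemma is proved in Appendix A.

**Lemma 5.3 (Unstable limits).** *The initializations of tokens $1,\dots,i$ that converge to an unstable equilibrium or an unstable periodic orbit lie in a Borel null set $\mathcal N_i$. Under (R), this set contains every initialization with an aligned prefix and a fast token $i$.*

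*Proof of Theorem 5.1.* We show by induction on $i$ that tokens $1,\dots,i$ are almost surely aligned. Lemma 2.1 covers $i=1$. By Fubini's theorem, it suffices to fix an aligned prefix and show that the held initial positions of token $i$, outside $\mathcal N_i$, form a null set.

By Lemma 5.3 these tokens are slow. In case 2 there are none, by Proposition 3.1. So assume $\ell\ge k-1\ge1$.

*Step 1: a constraint on every held token.* Choose a linear functional $z$ of norm one that factors through the nonzero map $X\mapsto N^{\ell-1}w(X)$. Then $zM=0$ and $z|_\Pi=0$, and $z(x_j)=O(e^{-\delta t})$ for $j<i$ (decreasing $\delta$ if necessary).

Since $\ell-1\ge k-2$, Proposition 3.1 gives $z(X(t))\to0$ for every held token. Normalizing $\|X(T)\|=1$, we obtain

$$z(x(T))=-\lambda\int_T^\infty\|X\|\sum_{j<i}p_{ij}\,z(x_j)\,dt.\tag{14}$$

*Step 2: nearby solutions separate slowly.* Let $x(t)\to x^*\in\Pi$ be a slow token outside $\mathcal N_i$. The Jacobian of (1) at $x^*$ has no eigenvalue with positive real part. The vector field of token $i$ converges in $C^1$ to that of (1). Hence, in a chart at $x^*$ with an adapted Euclidean norm, it has one-sided Lipschitz constant at most $\delta/2$ on a fixed ball at all late times.

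For large $T$ and any other solution $\tilde x$ with the same prefix, it follows that

$$\|\tilde x(t)-x(t)\|\lesssim e^{\delta(t-T)/2}D,\qquad D=\|\tilde x(T)-x(T)\|,\tag{15}$$

for as long as $\tilde x$ remains in the ball. If $\tilde x$ is ever outside the ball, the right side is bounded below from then on, while the left side is at most $2$. So (15) holds for all $t\ge T$, with a constant independent of $T$ and $\tilde x$.

*Step 3: held tokens miss a cone.* Let $\tilde x$ also be held, with $\|\tilde X(T)\|=1$. The derivative of $\log\|X\|$ is uniformly Lipschitz in $x$. By (15) and the inequality $|a-a'|\le(a+a')|\log a-\log a'|$,

$$\big|\|\tilde X\|-\|X\|\big|\lesssim(\|X\|+\|\tilde X\|)\,e^{\delta(t-T)/2}D.$$

The weights are also Lipschitz in $x$. Subtracting the two identities (14) and using (7), we get

$$|z(\tilde x(T)-x(T))|\lesssim D\int_T^\infty e^{-\delta t/2}(\|X\|+\|\tilde X\|)\,dt\lesssim D\,\sup_{t\ge T}t^{k-1}e^{-\delta t/2}.$$

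For large $T$ the left side is therefore at most $D/2$. On the other hand, $z(x(T))\to0$, so $z$ has norm close to one on the tangent space at $x(T)$. Thus, near $x(T)$, the time-$T$ positions of held tokens miss an open cone with vertex $x(T)$.

The time-$T$ map is a diffeomorphism, so $x(0)$ is not a density point of the Borel set of held initial positions. By Lebesgue's density theorem, such points form a null set. ∎

**Remark 5.4 (Two tokens).** For $i=2$ we have $z(x_1)\equiv0$, so every held token satisfies $z(x_2(0))=0$. Case 1 therefore holds for two tokens without (R).

## 6 At gap one, consensus can be very slow

**Example 6.1 (Freezing the prefix gives the wrong answer).** Let $d=3$, $V=I+2e_1e_2^\top$ and $A=0$, so that $(k,\ell)=(2,1)$. Freeze $x_1=e_1$. A lift $X=(X_1,X_2,X_3)$ of the second token satisfies

$$\dot X_1=X_2+\tfrac12\|X\|,\qquad \dot X_2=\dot X_3=0.$$

The open cone $\{X_1<0,\ X_2<0,\ X_3^2<3X_2^2\}$ is forward invariant, because $\dot X_1<0$ on its face $X_1=0$. No token in it is ever captured. Yet by Theorem 5.1 the full system reaches consensus almost surely. The difference is caused by the $1/t$ tail of the first token.

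Such an escape takes a long time. For two tokens put

$$\tau_\varepsilon=\sup\{t\ge0:\|x_1(t)-x_2(t)\|\ge\varepsilon\},\qquad\sup\emptyset=0.$$

Initial tokens are independent and uniform unless stated otherwise.

**Proposition 6.2 (Power-law tails).** *Let $k-\ell=1$, and let $m$ be the number of blocks of $\lambda$ of size $\ell$. Suppose $\Theta>\lambda$ for some regular first token, as holds for $A=\beta I$ with $\beta$ large. Then, for some $\varepsilon>0$ and all large $t$,*

$$\mathbb P(\tau_\varepsilon\ge t)\gtrsim t^{-m}.$$

*In particular $\mathbb E\,\tau_\varepsilon=\infty$ if $m=1$.*

*Proof.* Use Lemma 4.2. For $T\le t'\le t$,

$$\|w(t')\|\lesssim t'^{\,k-3}\big(t\,\|N^{k-2}w(T)\|+\|w(T)\|\big).$$

So the lemma applies up to time $t$ when the bracket is below a small constant. The map $N^{k-2}|_W$ has rank $m$. Hence the vectors $X(T)$ satisfying this condition and (11) have volume $\gtrsim t^{-m}$, and they lie in a fixed compact subset of $\mathbb R^d\setminus\{0\}$. The corresponding initializations have probability $\gtrsim t^{-m}$.

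For these initializations, $x_2(t)$ lies in the half-space $u_0+bu_1\le0$. That half-space is at positive distance from $\xi=\lim x_1$, uniformly over a small $\mathcal O$. ∎

In dimension three we can identify the worst exponent.

**Theorem 6.3 (The sharp tail exponent).** *Let $n=2$ and $V=\lambda I_3+\nu e_1e_2^\top$ with $\nu>0$. Put $\alpha=\lambda/(\lambda+\nu)$.*

1. *For every $A$, every $\varepsilon>0$ and every fixed regular $x_1(0)$, we have $\mathbb P(\tau_\varepsilon\ge t)=O(t^{-\alpha})$.*
2. *Let $A=\operatorname{diag}(-1,L,L)$ with $L=\log(\lambda/\nu)$. Then $\mathbb P(\tau_1\ge t)\ge t^{-\alpha-o(1)}$, both for $x_1(0)=e_2$ and for uniform $x_1(0)$.*

*Proof.* Here $f_1=g=x_1(0)$ and $f_0=\nu g_2e_1$. Take $W=\mathbb Re_3$. Then $w=ze_3$, where $z$ is constant in time. Put $v=-u_1$. The exact equations are

$$\dot u_0=-qv+\kappa,\qquad -\dot v=\frac{\lambda p\|X\|}{\|g+tf_0\|},\qquad \kappa=-(t+1/\lambda)\,\dot v.\tag{16}$$

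*Upper bound.* Normalize $\|X(0)\|=1$. While $v>0$, we have $\|X\|\ge v|g_2|$, and so

$$pv\le-\frac{\nu t+1/|g_2|}{\lambda}\,\dot v.$$

Put $\bar t=t+(1+1/|g_2|)/(\lambda+\nu)$. Then $\dot u_0=-v+pv+\kappa\le-v-\bar t\dot v/\alpha$. Hence, for $t\ge T_0$,

$$\frac d{dt}\big(\bar t^{\,\alpha}v+\alpha\bar t^{\,\alpha-1}u_0\big)\le\bar t^{\,\alpha-2}|u_0|\lesssim\frac{\|X\|}t.\tag{17}$$

Let $t$ be large, and suppose that $v(2t)>0$. By (5),

$$\int_{T_0}^{2t}\frac{\|X\|}{t'}\,dt'\lesssim v(T_0)\lesssim1.$$

So the bracket in (17) is bounded above on $[T_0,2t]$, and $\|X(t')\|\lesssim1$ for some $t'\in[t/2,t]$. It follows that $v(t)\le v(t')\lesssim t^{-\alpha}$. On the other hand,

$$v(t)\gtrsim\int_t^{2t}\frac{\|X\|}{t'}\,dt'\gtrsim|z|.$$

Thus there is a constant $C$ such that $|z|>Ct^{-\alpha}$ forces $u_1(2t)\ge0$. Since $z$ is a nonzero linear functional of $x_2(0)$, the event $|z|\le Ct^{-\alpha}$ has probability $O(t^{-\alpha})$.

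Suppose $|z|>Ct^{-\alpha}$. After time $2t$ we have

$$\dot u_0\ge\kappa\gtrsim|u_0|+|z|,\qquad 0\le\dot u_1\le\dot u_0/t.$$

So $\operatorname{arsinh}(u_0/|z|)$ grows at a rate bounded below. Also $\|X(2t)\|\le e^{O(t)}$. Hence there is a constant $C'$ such that $u_0(t')\ge t\|X(2t)\|$ for all $t'\ge C't$. At those times $|u_1|+|z|\lesssim u_0/t$, so both tokens are within $O(1/t)$ of $\xi$. Therefore $\tau_\varepsilon\le C't$, which proves part 1.

*Lower bound.* For $v>0$ put $\phi=u_0/v$ and $\zeta=z/v$. By (16),

$$\dot\phi=-q+\frac\kappa v\Big(1+\frac{\phi}{t+1/\lambda}\Big).$$

Let $(g,\zeta,t)\to(e_2,0,\infty)$. Uniformly for $|\phi|\le1$, we have

$$x\to\big(\chi,-\sqrt{1-\chi^2},0\big),\qquad \chi=\frac{\nu\phi}{\sqrt{1+\nu^2\phi^2}},$$

and

$$\frac\kappa{qv}\to\frac{\lambda\,e^{x^\top A(e_1-x)}}{\nu\sqrt{1-\chi^2}}=\frac{e^{-\chi+(1+L)\chi^2}}{\sqrt{1-\chi^2}}=1-\chi+O(\chi^2).$$

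At $\phi=0$, both $q$ and $\kappa/v$ tend to $\alpha$.

Fix $\alpha'>\alpha$. By these limits we can choose a small $\phi_0>0$, and then $\eta>0$ and $T$, with the following property. Whenever $t\ge T$, $\|g-e_2\|\le\eta$, $|\zeta|\le\eta$ and $|\phi|\le\phi_0$:

- $\dot\phi$ points inward at $\phi=\pm\phi_0$;
- $\kappa/v\le\alpha'$;
- $\|x_1-x_2\|>1$.

In this region $\dot v\ge-\alpha'v/t$, so $|\zeta(t)|\le|\zeta(T)|(t/T)^{\alpha'}$. Hence a token with $|\phi(T)|<\phi_0$ and $|\zeta(T)|<\eta(t/T)^{-\alpha'}$ stays in the region until time $t$. These conditions have probability $\gtrsim t^{-\alpha'}$, uniformly for $\|g-e_2\|\le\eta$. Since $\alpha'>\alpha$ was arbitrary, part 2 follows. ∎

## 7 Discussion

**What the results do and do not say.** All statements concern the continuous flow (CSA), with one head and fixed weights. A repeated top eigenvalue is nongeneric, whether or not it is defective, so the theorems make no prediction about a particular trained model. They locate the limit of the escape principle. The matrices

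$$I_4+2(e_1e_2^\top+e_3e_4^\top)\qquad\text{and}\qquad I_4+2(e_1e_2^\top+e_2e_3^\top)$$

have the same eigenvalues and the same number of independent eigenvectors. The first forces consensus for all scores, and the second fails to do so under uniform attention.

We do not decide the boundary case $\Theta=\lambda$. Condition (R) enters only in Appendix A, and we do not know whether it can be removed.

**Related work.** Karagodin et al. (2024, §3) describe the first token for a general Jordan form, including its $1/t$ rate, and then restrict to blocks of size one. Rodríguez Abella et al. (2025) prove consensus under hemisphere conditions. Nguyen et al. (2026) study two-cluster behaviour for symmetric value matrices with distinct eigenvalues.

Wu et al. (2024, §4.3) use a shear to prevent rank collapse in discrete normalized attention with uniform scores. Their planar example assumes a shear greater than one, which corresponds to our condition $\Theta>\lambda$. In higher dimensions they analyze each token with its predecessors taken to have converged. Example 6.1 shows that this simplification is not valid for all defective value matrices in (CSA).

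Three ideas here are adapted from Yi (2026): capture by ratios of coordinates, reduction to an equation on a circle, and the countable cover by center-stable manifolds. Karagodin et al. also use stable manifolds to discard exceptional initializations. Our use of (6) is the device from Laguerre's proof of Descartes' rule of signs.

## Appendix A. Proof of Lemma 5.3

We use two classical results.

- **Center-stable manifold theorem** (Shub, 1987, Theorem III.7). Suppose a smooth local diffeomorphism has a fixed point with a multiplier of modulus greater than one. Then the points whose forward orbits stay in a small enough neighbourhood lie in a $C^1$ disc of positive codimension.
- **Perron's theorem** (Coppel, 1965, Chapter IV). Suppose $y(s)\ne0$ satisfies $y'=By+o(\|y\|)$ as $s\to\infty$. Then $s^{-1}\log\|y\|$ converges to the real part of an eigenvalue of $B$.

*Step 1: the null set.* Apply the first result to a time-one map or to a Poincaré map. It shows that each unstable equilibrium or periodic orbit has an open neighbourhood in which only a null set of points stays forever. By compactness of the orbit, the neighbourhood can be taken to be a finite union of sets from a fixed countable base.

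There are countably many such unions. Let $\mathcal N_i$ be the union of the preimages of the associated null sets under the flow at integer times.

*Step 2: the equation of a fast token.* Use $s$ as time, with primes denoting $d/ds$, and put

$$R=\frac{y}{\|f_0\|\,|u_0|}\in H.$$

By Proposition 3.1, $R$ is bounded and $x=\hat x(R)+o(1)$, where $\hat x(R)=(R-\xi)/\|R-\xi\|$. By (3),

$$-(\log|u_0|)'=\Gamma(R)+o(1),\qquad \Gamma(R)=\lambda(i-1)\|R-\xi\|\,e^{\hat x^\top A(\xi-\hat x)}.$$

The function $\Gamma$ is positive and analytic on $H$, and it tends to infinity with $\|R\|$. We obtain

$$R'=\big(M+\Gamma(R)+o(1)\big)R+O(e^{-\delta s}),\tag{18}$$

where the $o(1)$ term is a scalar. Without the two error terms, (18) is the frozen system on the invariant hemisphere $\hat x(H)$.

*Step 3: either $R\to0$, or eventually $\|R\|\ge e^{-\delta s/2}$.* Suppose that $\|R(s_m)\|<e^{-\delta s_m/2}$ along a sequence $s_m\to\infty$. Split $H=H^-\oplus H^+$ according to whether the eigenvalues of $M+\Gamma(0)$ have negative or nonnegative real part.

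Choose $0<\varepsilon<\delta/8$ and Euclidean norms on $H^\pm$ such that the quadratic form of $M+\Gamma(0)$ is at most $-3\varepsilon\|\cdot\|^2$ on $H^-$ and at least $-\varepsilon\|\cdot\|^2$ on $H^+$. Choose $\eta>0$ such that $|\Gamma(R)-\Gamma(0)|\le\varepsilon/2$ when both $\|R^\pm\|\le\eta$. Put

$$\Lambda=\frac{\|R^-\|}{\max(\|R^+\|,\eta)}.$$

For large $s$ and $\Lambda\le1$, the upper Dini derivative satisfies

$$D^+\Lambda\le-2\varepsilon\Lambda+O(e^{-\delta s}).$$

Indeed, when $\|R^+\|\ge\eta$ the scalar terms of (18) cancel in the quotient. When $\|R^+\|\le\eta$ the choice of $\eta$ applies. Since $\Lambda(s_m)\to0$, it follows that $\Lambda\to0$, and so $R^-\to0$.

At any late time with $\|R^+\|=e^{-\delta s/4}$, equation (18) now gives

$$(\log\|R^+\|)'\ge-\varepsilon-o(1)>-\delta/4.$$

So $\|R^+\|$ cannot cross the curve $e^{-\delta s/4}$ downward. It lies below this curve at the times $s_m$, and therefore at all late times. Hence $R\to0$.

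*Step 4: a periodic limit.* Suppose instead that eventually $\|R\|\ge e^{-\delta s/2}$. Then $y'=My+O(e^{-\delta s/2}\|y\|)$. By Perron's theorem, $s^{-1}\log\|y\|$ converges to the real part $\mu$ of an eigenvalue of $M|_H$. The error term is then $O(e^{(\mu-\delta/4)s})$, and variation of constants gives

$$y=e^{sM}y_\infty+O(e^{(\mu-\varepsilon)s})$$

for some $\varepsilon>0$. Here $y_\infty$ is a nonzero vector in the sum of the generalized eigenspaces with real part $\mu$.

Take the leading Jordan term. There is an integer $j\ge0$ such that

$$y=s^je^{\mu s}\big(\vartheta(s)+o(1)\big),\qquad \vartheta'=(M-\mu)\vartheta,$$

where $\vartheta$ does not vanish and, by (R), has some period $P>0$. Put $\rho=s^je^{\mu s}/(\|f_0\||u_0|)$. Then $R=\rho(\vartheta+o(1))$, so $\rho$ is bounded, and

$$\rho'=\big(\mu+\Gamma(\rho\vartheta(s))\big)\rho+o(1).$$

Let $\Phi$ be the period map of this scalar equation without the error term. It is increasing and analytic on an open interval. It is not the identity, because solutions increase strictly when $\rho$ is large. By continuous dependence, its domain contains every limit point of $\rho_m=\rho(mP)$, and

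$$\rho_{m+1}=\Phi(\rho_m)+o(1).$$

Suppose $\liminf\rho_m<\limsup\rho_m$, and choose $a$ strictly between them with $\Phi(a)\ne a$. If $\Phi(a)>a$, then for large $m$ the inequality $\rho_m\ge a$ implies $\rho_{m+1}\ge a$, which is a contradiction. The case $\Phi(a)<a$ is symmetric. So $\rho_m$ converges to a fixed point of $\Phi$.

Together with Step 3, this shows that a fast token converges to an equilibrium or a periodic orbit of (1) inside $\hat x(H)$.

*Step 5: the limit is unstable.* In the frozen system $F$ is a multiple of $\xi$. Since $k\ge2$, the coordinate $u_{k-1}(X)$ is therefore constant. Near the limit orbit, the function $\zeta=u_{k-1}(x)/|u_0(x)|$ satisfies $\dot\zeta=h(x)\zeta$, where $h$ is smooth and equals $q\Gamma>0$ on the orbit.

Along the orbit, $\zeta=0$ and $d\zeta\ne0$. So $d\zeta$ is a left eigenvector of the linearized flow over one period, or over unit time at an equilibrium. Its eigenvalue is $\exp\int h>1$. The frozen system is an invariant restriction of (CSA), so the limit is also unstable for the $i$-token system. The initialization therefore lies in $\mathcal N_i$. ∎
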